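\documentclass[11pt,twoside]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Determination of the History from the Final State for a Class of Parabolic Integro--Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the final state of the parabolic integro-differential equation
$$ \frac{\partial y}{\partial t}+Ay=\int_0^t B(t,s)y(s)\,ds+Gu,\qquad 0<t<T, \eqno{(\ast)}$$
reveals the trajectory that produced it. Here $A$ is a second-order elliptic operator, $B(t,s)$ has order at most two, and all coefficients are smooth. Let $D$ be a ball on which the control does not act. We show that a solution which is real analytic in $D$ at times $0$ and $T$ is independent of time in $D$, in two cases. In the first, $B(t,s)$ is $k(t,s)b(x)$ or $k(t,s)b(x)A$, where $k(t,t)$ never vanishes, $A$ has analytic coefficients in $D$, and $b$ is nowhere analytic in $D$. For $A=-\Delta$, this condition on $b$ is also necessary for the conclusion to hold on every ball in $D$. In the second case, $A$ and the terms of positive order in $B$ are arbitrary, and the zero-order coefficient of $B$ is generic in the sense of Baire. In both cases no nonzero analytic initial state can be steered to zero. If the uncontrolled region is connected, the whole history there is determined by the initial state and the restriction of the final state to $D$.
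\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a smooth bounded domain, and consider the control system
\begin{equation}\label{sys}
\begin{aligned}
y_t+Ay&=\int_0^tB(t,s)y(s)\,ds+Gu &&\text{in }(0,T)\times\Omega,\\
y&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_0\in L^2(\Omega).
\end{aligned}
\end{equation}
The operator $G$ is bounded from a Hilbert space $U$ into $L^2(\Omega)$, and
\begin{align}
A&=-\sum_{i,j=1}^d\partial_j\big(a_{ij}(x)\partial_i\big)+a_0(x),\label{opA}\\
B(t,s)&=-\sum_{i,j=1}^d\partial_j\big(b_{ij}(t,s;x)\partial_i\big)+\sum_{j=1}^db_j(t,s;x)\partial_j+b_0(t,s;x).\label{opB}
\end{align}
All coefficients are real and belong to $\mathcal C=C^\infty([0,T]^2\times\bar\Omega)$. We suppose that $(a_{ij})$ is symmetric and positive definite on $\bar\Omega$ and that $a_0\ge0$. Such equations model heat conduction in heterogeneous materials with memory. For $u\in Y=L^2(0,T;U)$, the system has a unique weak solution in $L^2(0,T;H^1_0(\Omega))\cap C([0,T];L^2(\Omega))$.

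Kumar, Pani and Joshi \cite{KPJ} have studied (\ref{sys}) through the sets of admissible controls
$$U_\delta=\{u\in Y:\ \|y(T)-\hat y\|_{L^2(\Omega)}\le\delta\},$$
where $\hat y$ is a given target. Their Theorem 2.3 singles out the case in which $U_\delta$ has only one element. For an approximately controllable system this can happen only if $\delta=0$, since otherwise $U_\delta$ has interior points. It then means that the final state identifies the control. The heat equation with a distributed control is very far from this property: whatever has been done before time $T/2$, a null control removes all trace of it by time $T$. We shall see that memory can make this impossible.

For kernels of convolution type which do not depend on $x$, Barbu and Iannelli \cite{BI} and Halanay and Pandolfi \cite{HP} have proved approximate controllability. The proof in \cite{HP} matches controls with those of the heat equation through an invertible Volterra operator, so such a memory hides the past just as the heat equation does. Failure of null controllability has been shown by Guerrero and Imanuvilov \cite{GI} and in \cite{HP}, and Wang {\em et al.} \cite{WZZ} have described the limited smoothing behind it. Recently, Souza and Vanlaere \cite{SV} have treated $A=-\Delta$ and $B=b_0(t,s;x)$. Under nonvanishing conditions, such as $b_0(T,0;x_0)\neq0$ at an uncontrolled point, they show that some $y_0\in L^2(\Omega)$ cannot be steered to zero. Their obstruction is the survival of the singularities of $y_0$. It applies also to analytic kernels, but says nothing about analytic data or about two trajectories with the same $y_0$. Backward uniqueness with memory has been studied by Ma {\em et al.} \cite{MWZ} and Van {\em et al.} \cite{VNTN}, for solutions with prescribed boundary conditions or in the whole space. Without memory, Escauriaza {\em et al.} \cite{ESS} have dispensed with boundary conditions in exterior domains, under a growth condition. In a ball this is not possible for the heat equation.

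To formulate our question, write $\tilde By(t)=\int_0^tB(t,s)y(s)\,ds$. A {\em free solution} in an open set $D$ is a function $y\in L^2(0,T;H^1_{\rm loc}(D))\cap C([0,T];L^2_{\rm loc}(D))$ such that
\begin{equation}\label{free}
y_t+Ay=\tilde By\quad\text{in }(0,T)\times D
\end{equation}
in the sense of distributions. Nothing is imposed on $\partial D$. Analytic will mean real analytic, and a function is {\em nowhere analytic} in $O$ if it is analytic on no nonempty open subset of $O$.

\begin{definition}
The memory is called indelible in an open set $O\subset\Omega$ if, for every ball $D\subset O$, every free solution in $D$ for which $y(0)$ and $y(T)$ are analytic in $D$ is independent of $t$.
\end{definition}

In particular, $y(0)=y(T)=0$ in $D$ then forces $y=0$ in $[0,T]\times D$.

\medskip\noindent{\bf Main Problem.} Decide
\begin{itemize}
\item[(i)] which memories of the form (\ref{opB}) are indelible, and
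\item[(ii)] what this implies for the set $U_0$ of exact controls.
\end{itemize}

Our principal result concerns $B=k(t,s)b(x)$ and $B=k(t,s)b(x)A$, with $k(t,t)\ne0$ on $[0,T]$. For $A=-\Delta$, {\em such a memory is indelible in $O$ if and only if $b$ is nowhere analytic in $O$}. Sufficiency holds for every $A$ with analytic coefficients. For the full class (\ref{opA})--(\ref{opB}), the memory is indelible in $\Omega$ for a residual set of coefficients $b_0$. We know of no earlier local backward uniqueness result of this kind.

The mechanism is simplest for $B=k(t,s)b(x)$. If $y(T)=0$ in $D$, then also $Ay(T)=0$ there, and
$$b(x)\int_0^Tk(T,s)y(s,x)\,ds=y_t(T,x).$$
Where the integral is not zero, we can eliminate $b$ from (\ref{free}). What remains is a nonlinear equation with analytic structure, and it makes $b$ analytic. Hence the integral must vanish identically. This is a new relation of the same type as $y(T)=0$, and by repeating the argument we annihilate all time moments of $y$.

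Expressing a coefficient through the equation at $t=T$ is customary in problems with final overdetermination, see Isakov \cite{Is}. The principle that invisibility forces regularity of the medium appears in scattering theory, see Cakoni and Vogelius \cite{CV}. To prove analyticity we use the parameter trick of Angenent \cite{An}, with the truncated translations of Escher {\em et al.} \cite{EPS}. None of the results of \cite{KPJ} is used, and we make no claim about approximate controllability.

The paper is arranged as follows. Section 2 shows that nowhere analytic coefficients make the memory indelible. Section 3 contains the converse and the generic result. In Section 4 these are applied to the control system, where we obtain uniqueness of lumped controls and strict growth of the reachable space with the control time. Section 5 revisits the test problem of \cite{KPJ}.

\section{Indelibility of nowhere analytic memory}
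Fix an open set $O\subset\Omega$. We shall work with the following assumptions.
\begin{description}
\item[(A1)] $B(t,s)=k(t,s)b(x)A^\sigma$, where $\sigma\in\{0,1\}$, $k\in C^\infty([0,T]^2)$ and $b\in C^\infty(\bar\Omega)$.
\item[(A2)] $k(t,t)\neq0$ for $0\le t\le T$.
\item[(A3)] The coefficients of $A$ are analytic in $O$.
\item[(A4)] The function $b$ is nowhere analytic in $O$.
\end{description}
The first lemma is standard interior regularity and needs none of them. The dependence on $b_0$ is recorded for Section 3.

\begin{lemma}\label{reg}
Let $y$ be a free solution in $D$ with $y(0)\in C^\infty(D)$. Then $y\in C^\infty([0,T]\times D)$. If $D'\Subset D\Subset\Omega$ are balls and $m\ge1$, then
$$\|y\|_{H^1(0,T;H^{m+2}(D'))}+\|y\|_{H^2(0,T;H^m(D'))}\le C\big(\|y\|_{L^2(0,T;H^1(D))}+\|y(0)\|_{H^{m+3}(D)}\big),$$
where $C$ depends on $b_0$ only through bounds for $\partial_x^\alpha b_0$ and $\partial_t\partial_x^\alpha b_0$, $|\alpha|\le m$.
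\end{lemma}
\pf The assertions are local, so we may suppose that the coefficients are defined on $\mathbb R^d$ and independent of $x$ for large $|x|$. For $-1\le j\le m$, the Cauchy problem $v_t+Av=f$ is uniquely solvable, with
\begin{equation}\label{maxreg}
\|v\|_{L^2(0,t;H^{j+2})}+\|v_t\|_{L^2(0,t;H^j)}\le C\big(\|v(0)\|_{H^{j+1}}+\|f\|_{L^2(0,t;H^j)}\big).
\end{equation}
Moreover,
$$\|\tilde Bv\|^2_{L^2(0,t;H^j)}\le C\int_0^t\|v\|^2_{L^2(0,s;H^{j+2})}\,ds.$$
Picard iteration and Gronwall's lemma therefore extend unique solvability and (\ref{maxreg}) to $v_t+Av=\tilde Bv+f$.

For a cutoff $\chi(x)$, the function $v=\chi y$ solves this equation with $f=[A,\chi]y-[\tilde B,\chi]y$. The commutators are of first order and do not contain $b_0$. Taking $j=0,\dots,m$ with nested cutoffs, we bound $y$ locally in $L^2(0,T;H^{m+2})\cap H^1(0,T;H^m)$. As $m$ is arbitrary, the equation then gives smoothness in $(t,x)$. Finally, $w=y_t$ satisfies
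$$w_t+Aw=B(t,t)y+\int_0^t\partial_tB(t,s)y(s)\,ds,\qquad w(0)=-Ay(0).$$
The right side has just been bounded locally in $L^2(0,T;H^m)$, and $w$ in $L^2(0,T;H^1)$. The same argument with cutoffs, applied to $w$, yields the estimate. \epf

Assume now (A1), and introduce the operators in the time variable
$$Jf(t)=\int_0^tf(s)\,ds,\qquad Kf(t)=\int_0^tk(t,s)f(s)\,ds .$$
For $\sigma=1$, equation (\ref{free}) reads $(I-bK)Ay=-y_t$, and $I-bK$ is inverted by its Neumann series. Thus, for smooth solutions and either value of $\sigma$, (\ref{free}) is equivalent to
\begin{equation}\label{red}
y_t+Ay=\mathcal M(b(x))\,y(\cdot,x),\qquad
\mathcal M(\beta)=\begin{cases}\beta K,&\sigma=0,\\ -\sum_{n\ge1}\beta^nK^n\partial_t,&\sigma=1.\end{cases}
\end{equation}
The operator $K$ maps $C[0,T]$ boundedly into $C^1[0,T]$, and $\|K^n\|\le C^n/n!$ on $C[0,T]$. Hence $\mathcal M$ is an entire function with values in the bounded operators on $C^1[0,T]$, and $\mathcal M(0)=0$.

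The next lemma says that a nondegenerate analytic relation between $b$ and a solution makes $b$ analytic.

\begin{lemma}\label{ana}
Assume $(A1)$ and $(A3)$. Let $y$ be a free solution in a ball $D\subset O$, with $y_0=y(0)$ analytic. Let $\Lambda:\mathbb R\to C^1[0,T]^*$ be analytic, and suppose that
$$g(x)=\Lambda(b(x))\,y(\cdot,x)$$
is analytic in $D$. If $\Lambda'(b(x_0))\,y(\cdot,x_0)\ne0$ at a point $x_0\in D$, then $b$ is analytic near $x_0$.
\end{lemma}
\pf We first eliminate $b$. Put $w=y_t$, so that $y(\cdot,x)=y_0(x)+Jw(\cdot,x)$. The function
$$(x,\beta,f)\longmapsto\Lambda(\beta)\big(y_0(x)+Jf\big)-g(x)$$
is analytic on $D\times\mathbb R\times C[0,T]$. It vanishes at $(x,b(x),w(\cdot,x))$, and for $x=x_0$ its derivative in $\beta$ at that point is not zero. Since $b$ and $w$ are continuous, the analytic implicit function theorem gives
\begin{equation}\label{elim}
b(x)=\Phi\big(x,w(\cdot,x)\big)\quad\text{for $x$ near $x_0$},
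\end{equation}
where $\Phi$ is analytic near the point $P_0=(x_0,w(\cdot,x_0))$ of $\mathbb R^d\times C[0,T]$. Differentiating (\ref{red}) in $t$, we obtain near $x_0$
\begin{equation}\label{nonl}
w_t+Aw=\mathcal N\big(x,w(\cdot,x)\big),\qquad w(0)=w_0:=-Ay_0,
\end{equation}
where
$$\mathcal N(x,f)=\partial_t\,\mathcal M\big(\Phi(x,f)\big)\big(y_0(x)+Jf\big)\in C[0,T].$$
The function $w_0$ is analytic. The map $\mathcal N$ is analytic near $P_0$, so it extends to a bounded holomorphic map on a complex ball about $P_0$, on which $\|\partial_f\mathcal N\|\le L$ for some $L$.

Let $D_r$ be the ball of radius $r$ about $x_0$, let $Q_r=(0,T)\times D_r$, and fix $p>d+2$. Denote by $E$ the space of those $v\in W^{1,p}(0,T;L^p(D_r))\cap L^p(0,T;W^{2,p}(D_r))$ which vanish for $t=0$ and on $\partial D_r$. Then $E$ is embedded in $C(\bar Q_r)=C(\bar D_r;C[0,T])$, and $\partial_t+A:E\to L^p(Q_r)$ is an isomorphism \cite[Chapter IV, Theorem 9.1]{LSU}. For small $r$ we have $A(r^2-|x-x_0|^2)\ge c>0$ in $D_r$, with $c$ independent of $r$. By the maximum principle,
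\begin{equation}\label{small}
\|(\partial_t+A)^{-1}f\|_\infty\le c^{-1}r^2\|f\|_\infty .
\end{equation}
Fix $r$ so small that $Lr^2<c$, that (\ref{elim}) holds on $\bar D_r\subset D$, and that $(x,w(\cdot,x))$ stays within half the radius of the above complex ball for $x\in\bar D_r$.

Choose $\chi\in C_c^\infty(D_r)$ with $\chi(x_0)=1$. For small $\mu\in\mathbb R^d$, the map $\Theta_\mu(x)=x+\chi(x)\mu$ is a diffeomorphism of $D_r$ which is the identity near $\partial D_r$. Define $A_\mu$ by $A_\mu(f\circ\Theta_\mu)=(Af)\circ\Theta_\mu$. By (A3) and the chain rule, the coefficients of $A_\mu$ are analytic functions of $\mu$ with values in $C(\bar D_r)$. Likewise, $\mu\mapsto w_0\circ\Theta_\mu$ is analytic with values in $C^2(\bar D_r)$. For $v\in E$ put
$$W=w+w_0\circ\Theta_\mu-w_0+v,\qquad
\mathcal G(\mu,v)=W_t+A_\mu W-\mathcal N\big(\Theta_\mu(x),W(\cdot,x)\big).$$
By Cauchy's estimates, substitution into $\mathcal N$ is an analytic operation on continuous functions of $x\in\bar D_r$. Hence $\mathcal G$ is analytic from a neighbourhood of the origin in $\mathbb R^d\times E$ into $L^p(Q_r)$, and $\mathcal G(0,0)=0$.

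We have $\partial_v\mathcal G(0,0)=\partial_t+A-R$, where $R$ has norm at most $L$ on $C(\bar Q_r)$. This is an isomorphism of $E$ onto $L^p(Q_r)$. Indeed, for $f\in L^p(Q_r)$, the map $v\mapsto(\partial_t+A)^{-1}(f+Rv)$ is a contraction of $C(\bar Q_r)$ by (\ref{small}), and it takes values in $E$. The zeros of $\mathcal G$ near the origin therefore form the graph of an analytic map $\mu\mapsto v(\mu)$.

On the other hand,
$$v_\mu=(w-w_0)\circ\Theta_\mu-(w-w_0)$$
belongs to $E$, and it tends to zero in $E$ as $\mu\to0$, because $w$ is smooth. It gives $W=w\circ\Theta_\mu$, so $\mathcal G(\mu,v_\mu)=0$ by (\ref{nonl}). Thus $v_\mu=v(\mu)$ for small $\mu$. Evaluation at $x_0$ shows that $\mu\mapsto w(\cdot,x_0+\mu)\in C[0,T]$ is analytic. By (\ref{elim}), so is $\mu\mapsto b(x_0+\mu)$. \epf

For $\ell\in C[0,T]^*$, we write $\ell y$ for the function $x\mapsto\ell(y(\cdot,x))$.

\begin{lemma}\label{iter}
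Assume $(A1)$, $(A3)$ and $(A4)$. Let $y$ be a free solution in a ball $D\subset O$, and let $\ell\in C[0,T]^*$. If $y(0)$ and $\ell y$ are analytic in $D$, then in $D$
$$\ell\mathcal M(\beta)y=0\quad\text{for all }\beta,\qquad\text{and}\qquad \ell y_t=-A(\ell y).$$
\end{lemma}
\pf Put $\Lambda(\beta)=\ell\circ(\mathcal M(\beta)-\partial_t)$. By (\ref{red}), $\Lambda(b)y=A(\ell y)$, which is analytic. Lemma \ref{ana} and (A4) give $\Lambda'(b)y=0$ throughout $D$. The zero function is analytic, so the lemma applies again to $\Lambda'$, and by induction $\Lambda^{(n)}(b)y=0$ in $D$ for every $n\ge1$. For fixed $x$, all derivatives of the entire function $\beta\mapsto\ell\mathcal M(\beta)y(\cdot,x)$ thus vanish at $b(x)$. This function is constant, and it is zero at $\beta=0$. The second identity now follows from (\ref{red}). \epf

We can now prove the main theorem.

\begin{theorem}\label{main}
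Under $(A1)$--$(A4)$, the memory is indelible in $O$. More precisely, let $y$ be a free solution in a ball $D\subset O$, with $y(0)$ and $y(T)$ analytic in $D$. Then $y=0$ if $\sigma=0$, and $y_t=0$ if $\sigma=1$.
\end{theorem}
\pf Let $C_0=\{f\in C[0,T]:f(0)=0\}$, and define $M:C[0,T]\to C_0$ by
\begin{equation}\label{M}
Mf(t)=k(t,t)f(t)-k(t,0)f(0)-\int_0^t\partial_sk(t,s)f(s)\,ds .
\end{equation}
Then $Mf=Kf'$ for $f\in C^1[0,T]$, and therefore $K=MJ$. On $C_0$, the operator $M$ is multiplication by $k(t,t)$ plus a Volterra integral operator, so its spectrum lies in the range of $k(t,t)$. By (A2), this range is a compact interval not containing zero. Hence, for a suitable real $c\neq0$, the operator $I-M/c$ has spectral radius less than one on $C_0$, and there
\begin{equation}\label{inv}
M^{-1}=c^{-1}\sum_{n\ge0}(I-M/c)^n .
\end{equation}

Put $\zeta=K\partial_t^\sigma y$, and let $V$ be the closed linear span in $C_0$ of the functions $\zeta(\cdot,x)$, $x\in D$. Apply Lemma \ref{iter} to evaluation at $T$. The coefficient of $\beta$ gives $\zeta(T,\cdot)=0$, so every element of $V$ vanishes at $T$.

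We claim that $JV\subset V$. Let $\ell\in C[0,T]^*$ annihilate $V$.

If $\sigma=0$, then $\ell Ky=0$. Lemma \ref{iter}, applied to $\ell K$, gives $\ell K\zeta=0$ and $\ell My=\ell Ky_t=0$. Applied next to $\ell M$, it gives $\ell M\zeta=0$. By the Hahn--Banach theorem, $V$ is invariant under $K$ and $M$. By (\ref{inv}), it is invariant under $J=M^{-1}K$.

If $\sigma=1$, then $\zeta=My$ and $\ell My=0$. Apply Lemma \ref{iter} to $\ell M$. The coefficients of $\beta$ and $\beta^2$ give $\ell M\zeta=0$ and $\ell MK\zeta=0$. So $V$ is invariant under $M$ and $MK$, and hence under $J=M^{-2}(MK)$. This proves the claim.

It follows that, for all $n\ge0$ and $x\in D$,
$$\int_0^T\frac{(T-s)^n}{n!}\,\zeta(s,x)\,ds=\big(J^{n+1}\zeta(\cdot,x)\big)(T)=0 .$$
Thus $\zeta=0$. Since $K=MJ$ is injective on $C[0,T]$, we conclude that $\partial_t^\sigma y=0$. \epf

\begin{remark}
Assumption $(A2)$ involves only the diagonal, so the memory may have an arbitrarily short span. It cannot be omitted. If $k(t,s)=0$ for $t$ near $T$, the equation has no memory on a final time interval, and null controllability of parabolic equations allows any earlier state to be brought to zero.
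\end{remark}

\section{Converse and genericity theorems}
We first show that analytic coefficients allow the past to be erased. Let
$$S_r=\{z\in\mathbb C:|{\rm Re}\,z|+|{\rm Im}\,z|<r\},\qquad \Pi=(-r,r)^d,$$
and let $\mathcal H$ be the Bergman space of square integrable holomorphic functions on $S_r^d$. Restriction to $\Pi$ is a continuous injection of $\mathcal H$ into $C^\infty(\Pi)$.

We use the following theorem of Hartmann and Orsoni \cite{HO}. {\em For every $\tau>0$, the states reached at time $\tau$ by the heat equation on $(-r,r)$, starting from zero with Dirichlet data in $L^2(0,\tau;\mathbb C^2)$, are exactly the restrictions of the functions in the Bergman space of $S_r$.} The idea of perturbing the equation inside its reachable space is taken from Ervedoza {\em et al.} \cite{ELT}.

\begin{lemma}\label{H}
There is a strongly continuous family $H(t)$, $-T\le t\le T$, of bounded operators on $\mathcal H$ with the following properties:
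\begin{description}
\item[(i)] $H(-T)=0$ and $H(0)=I$;
\item[(ii)] $H(t)g$ solves the heat equation in $(-T,T)\times\Pi$ for every $g\in\mathcal H$;
\item[(iii)] for $t>0$, $H(t)$ is compact and depends continuously on $t$ in norm.
\end{description}
\end{lemma}
\pf Let $d=1$. By the quoted theorem and the closed graph theorem, the map from Dirichlet data on any bounded time interval to the state at its end is bounded and onto $\mathcal H$. Let $\Psi g\in L^2(-T,0;\mathbb C^2)$ be the data of least norm leading from zero at time $-T$ to $g$ at time $0$. Then $\Psi$ is linear and bounded. Extend $\Psi g$ by zero, and let $H(t)g$ be the resulting state at time $t$. This state is the image of a translate of $\Psi g$ under the input map for an interval of length $2T$. Hence $H$ is bounded and strongly continuous, and (i) and (ii) hold. For $t>0$,
$$H(t)g(z)=\sum_{n\ge1}c_n(g)\,e^{-(n\pi/2r)^2t}\sin\frac{n\pi(z+r)}{2r},\qquad |c_n(g)|\le C\|\Psi g\|.$$
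The $n$th sine has norm $O(e^{n\pi/2})$ in $\mathcal H$, which gives (iii).

For general $d$, the space $\mathcal H$ is the Hilbert tensor product of $d$ one-dimensional Bergman spaces, and we take the $d$th tensor power of the above family. Strong continuity and (ii) hold on elementary tensors and extend by density. Properties (i) and (iii) are preserved by tensor products. \epf

\begin{theorem}\label{conv}
Let $A=-\Delta$, and let $B$ have the form in $(A1)$ on $\Pi$. Suppose that $b$ extends to a bounded holomorphic function on $S_r^d$. Then the free solutions in $\Pi$ with $y(0)=y(T)=0$ form an infinite-dimensional space.
\end{theorem}
\pf Let $\mathcal X=\{y\in C([0,T];\mathcal H):y(0)=0\}$. With $M$ as in (\ref{M}), put
$$\mathcal Py=bKy\quad(\sigma=0),\qquad\mathcal Py=-\sum_{n\ge1}b^nK^{n-1}My\quad(\sigma=1).$$
Multiplication by $b$ is bounded on $\mathcal H$, so $\|\mathcal Py(t)\|\le C\sup_{s\le t}\|y(s)\|$. The operator
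$$\mathcal Ty(t)=\int_0^tH(t-s)\,\mathcal Py(s)\,ds$$
therefore satisfies $\|\mathcal T^n\|\le C^n/n!$ on $\mathcal X$, and $I-\mathcal T$ is invertible.

Suppose that $h\in\mathcal X$ solves the heat equation in $\Pi$. Then $y=(I-\mathcal T)^{-1}h$ satisfies $y_t-\Delta y=\mathcal Py$ there. All spatial derivatives of $y$ are continuous on $[0,T]\times\Pi$, hence so is $y_t$, and $My=Ky_t$. Thus (\ref{red}) holds and $y$ is a free solution. Its final value is
$$y(T)=h(T)+\mathcal Sh,\qquad \mathcal Sh=\int_0^TH(T-s)\big(\mathcal P(I-\mathcal T)^{-1}h\big)(s)\,ds .$$
The operator $\mathcal S:\mathcal X\to\mathcal H$ is compact. Indeed, the part of the integral with $s>T-\eta$ has norm $O(\eta)$, and in the remaining part $H$ is a uniform limit of step functions whose values are compact operators.

Let $\mathcal Z\subset\mathcal X$ be the space of Tychonoff solutions $h_0=\sum_{n\ge0}f^{(n)}(t)z_1^{2n}/(2n)!$, where $f$ is of Gevrey order $3/2$ and has compact support in $(0,T)$. This space is infinite-dimensional, and its elements vanish at $t=T$. For $h=h_0+H(\cdot-T)g$, with $h_0\in\mathcal Z$ and $g\in\mathcal H$, the condition $y(T)=0$ becomes
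$$g+\mathcal S\big(H(\cdot-T)g\big)=-\mathcal Sh_0 .$$
By the Fredholm alternative, this is solvable for all $h_0$ in a subspace of finite codimension in $\mathcal Z$. The map $(h_0,g)\mapsto y$ is injective, so we obtain infinitely many independent solutions. Their real and imaginary parts are again solutions. \epf

\begin{theorem}\label{iff}
Let $A=-\Delta$, and assume $(A1)$ and $(A2)$. For an open set $O\subset\Omega$, the following are equivalent:
\begin{description}
\item[(i)] $b$ is nowhere analytic in $O$;
\item[(ii)] the memory is indelible in $O$;
\item[(iii)] in every ball $D\subset O$, the only free solution with $y(0)=y(T)=0$ is zero.
\end{description}
\end{theorem}
\pf Theorem \ref{main} shows that (i) implies (ii), and (ii) clearly implies (iii). If $b$ is analytic near a point of $O$, then Theorem \ref{conv} applies in a small cube about that point. Restricting a nonzero solution to a suitable ball contradicts (iii). \epf

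We now drop (A1)--(A4) and return to the general operators (\ref{opA}) and (\ref{opB}).

\begin{theorem}\label{gen}
Fix $A$ and the coefficients $b_{ij}$, $b_j$, $1\le i,j\le d$. There is a residual set of $b_0$ in the Fr\'echet space $\mathcal C$ for which the following holds: in every ball $D\subset\Omega$, the only free solution with $y(0)$ and $y(T)$ analytic is zero. In particular, the memory is then indelible in $\Omega$. The same is true with $\mathcal C$ replaced by its closed subspace of functions of $(t-s,x)$.
\end{theorem}
\pf Let $D'\Subset D\Subset\Omega$ be balls with rational centres and radii, and let $N$ be a positive integer. Denote by $\mathcal F$ the set of those $b_0$ for which some free solution in $D$ satisfies
\begin{equation}\label{bounds}
\begin{gathered}
\|y\|_{L^2(0,T;H^1(D))}\le N,\qquad\|y\|_{L^2((0,T)\times D')}\ge1/N,\\
\sup_D\big(|\partial^\alpha y(0)|+|\partial^\alpha y(T)|\big)\le N^{|\alpha|+1}\alpha!\quad\text{for all }\alpha .
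\end{gathered}
\end{equation}
Every $b_0$ for which the conclusion fails lies in one of these countably many sets. By Lemma \ref{reg} and compactness of Sobolev embeddings, $\mathcal F$ is closed. It remains to show that it has no interior point.

Suppose that $b_0$ is one. Then, for some $m\ge1$, we have $b_0+c\in\mathcal F$ for all $c$ in the space under consideration which are small in $C^{m-1}$. Fix an integer $q\ge1$ and set
$$c_n(t,s;x)=2n^{-m}\sum_{j=1}^q(t-s)^{j-1}\cos(jnx_1).$$
For large $n$ there is a free solution $y_n$, for the coefficient $b_0+c_n$, which satisfies (\ref{bounds}). The functions $\partial_x^\alpha c_n$ and $\partial_t\partial_x^\alpha c_n$, $|\alpha|\le m$, are bounded independently of $n$. By Lemma \ref{reg} and the Aubin--Lions lemma, along a subsequence,
\begin{equation}\label{strong}
y_n\to y\ \text{ in }C([0,T];H^{m+1}_{\rm loc}(D)),\qquad\partial_ty_n\to\partial_ty\ \text{ in }L^2(0,T;H^m_{\rm loc}(D)).
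\end{equation}
The limit is a free solution for $b_0$ and satisfies (\ref{bounds}).

Fix $j\le q$ and write $e_n=e^{-{\rm i}jnx_1}$. Along a further subsequence,
$$e_n\partial_1^{m+2}y_n\rightharpoonup\xi\quad\text{weakly in }H^1(0,T;L^2(D')).$$
The product of $e_n$ with a sequence that is precompact in $L^2$ tends weakly to zero. By (\ref{bounds}), this gives $\xi(T)=0$. By (\ref{strong}), it gives $e_n\partial_1^m\partial_ty_n\rightharpoonup0$ and $e_n\partial^\alpha y_n\rightharpoonup0$ for $|\alpha|\le m+1$. For $l\ne1$ and $|\alpha|=m+1$, we then also have
$$e_n\partial_l\partial^\alpha y_n=\partial_l(e_n\partial^\alpha y_n)\rightharpoonup0 .$$
Finally, $e_n\partial_1^mc_n$ tends to $({\rm i}j)^m(t-s)^{j-1}$ weakly-$*$ in $L^\infty$, while the lower derivatives of $c_n$ tend to zero uniformly.

Now apply $\partial_1^m$ to the equation for $y_n$, multiply by $e_n$, and pass to the weak limit. We obtain, in $(0,T)\times D'$,
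$$a_{11}\xi(t)-\int_0^tb_{11}(t,s;x)\xi(s)\,ds=F(t):=-({\rm i}j)^m\int_0^t\tau^{j-1}y(t-\tau)\,d\tau .$$
Solving this Volterra equation gives $a_{11}\xi(T)=F(T)+\int_0^T\varrho(t,x)F(t)\,dt$, with a continuous function $\varrho$ determined by $a_{11}$ and $b_{11}$. Since $\xi(T)=0$, it follows that
\begin{equation}\label{mom}
\int_0^T\tau^{j-1}\Big[y(T-\tau,x)+\int_\tau^T\varrho(t,x)y(t-\tau,x)\,dt\Big]d\tau=0
\end{equation}
for $x\in D'$ and $j=1,\dots,q$.

The function $y$ depends on $q$. However, by Lemma \ref{reg}, the free solutions for $b_0$ which satisfy (\ref{bounds}) form a compact set in $C([0,T]\times\bar D')$. Letting $q\to\infty$, we find one for which (\ref{mom}) holds for every $j$. The bracket then vanishes identically, and so $|y(t,x)|\le C\int_0^t|y(s,x)|\,ds$ for $x\in D'$. By Gronwall's lemma, $y=0$ in $(0,T)\times D'$. This contradicts (\ref{bounds}). \epf

\section{Application}
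In this section $A$ and $B$ are the general operators (\ref{opA}) and (\ref{opB}). We first propagate the vanishing of a solution. The argument is that of Bukhgeim and Klibanov \cite{BK}; see \cite{LLY} for related results. It uses the hypothesis $y(0)=0$ in an essential way.

\begin{lemma}\label{ucp}
Let $y$ be a free solution in a connected open set $O\subset\Omega$, with $y(0)=0$ in $O$. If $y=0$ in $(0,T)\times D$ for some ball $D\subset O$, then $y=0$ in $(0,T)\times O$.
\end{lemma}
\pf By Lemma \ref{reg}, $y$ is smooth. Extend it by zero to $t<0$. Suppose that $y=0$ for $|x-x_0|<r$ and all $t<T$, and that the closed ball of radius $R>r$ about $x_0$ lies in $O$. By connectedness, it suffices to prove $y(t_1,x_1)=0$ whenever $0<t_1<T$ and $r\le|x_1-x_0|<R$.

On the closure of $\mathcal A=\{r/2<|x-x_0|<R\}$, choose a smooth radial function $\rho$ with negative radial derivative, such that $\rho<T^2$, $\rho(x_1)>t_1^2$, and $\rho=0$ on the outer sphere. Put $\psi=\rho(x)-t^2$ and $\varphi=e^{\gamma\psi}$. We use the parabolic Carleman estimate with two large parameters \cite[Theorem 3.1]{Ya}, in the following weakened form. There are $C$ and $\gamma_0$ such that, for $\gamma\ge\gamma_0$ and $\tau\ge\tau_0(\gamma)$,
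\begin{equation}\label{carl}
\iint\Big(\frac1{\tau\varphi}\sum_{|\alpha|\le2}|\partial_x^\alpha v|^2+|v|^2\Big)e^{2\tau\varphi}\,dx\,dt\le C\iint|v_t+Av|^2e^{2\tau\varphi}\,dx\,dt
\end{equation}
for all $v\in H^1(-T,T;L^2)\cap L^2(-T,T;H^2)$ with compact support in $(-T,T)\times\mathcal A$.

We may suppose that $\tau\varphi\ge1$. Then $-\partial_t(\varphi^{-1}e^{2\tau\varphi})\ge2\gamma\tau t\,e^{2\tau\varphi}$ for $t\ge0$. The Cauchy--Schwarz inequality and Fubini's theorem give
\begin{equation}\label{volt}
\int_0^T\Big(\int_0^t|g|\,ds\Big)^2e^{2\tau\varphi}dt\le\int_0^T|g(s)|^2\int_s^Tt\,e^{2\tau\varphi}\,dt\,ds\le\frac1{2\gamma}\int_0^T\frac{|g|^2}{\tau\varphi}\,e^{2\tau\varphi}ds .
\end{equation}

Choose $\eta>0$ with $\psi(t_1,x_1)>3\eta$, and a smooth function $\theta$ equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. Then $v=\theta(\psi)y$ is admissible in (\ref{carl}). The function $v_t+Av-\tilde Bv$ is bounded. It vanishes where $\psi>2\eta$, because $\psi(s,x)\ge\psi(t,x)$ for $0\le s\le t$. By (\ref{volt}), the contribution of $\tilde Bv$ to the right side of (\ref{carl}) is absorbed by the left side once $\gamma$ is fixed large enough. Hence
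$$\iint_{\{\psi>3\eta\}}|y|^2\,dx\,dt\le C\exp\big(2\tau(e^{2\gamma\eta}-e^{3\gamma\eta})\big).$$
Letting $\tau\to\infty$, we obtain $y(t_1,x_1)=0$. \epf

From now on, $\omega\Subset\Omega$ is a nonempty union of smooth domains $\omega_1,\dots,\omega_q$ with disjoint closures, and $O=\Omega\setminus\bar\omega$. We add one assumption.
\begin{description}
\item[(A5)] Every function in the range of $G$ vanishes outside $\omega$, and the memory is indelible in an open set $D\subset O$ which meets every component of $O$.
\end{description}
If $O$ is connected, $D$ can be a single ball, however small. Theorems \ref{main} and \ref{gen} provide such memories.

\begin{lemma}\label{lump}
Let $y$ solve (\ref{sys}) with $y_0=0$, and let $T'\le T$. Suppose that, for almost every $t<T'$, $y(t)=0$ in $O$ and $Gu(t)$ is a linear combination of the functions $1_{\omega_j}$. Then $y=0$ and $Gu=0$ on $(0,T')$.
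\end{lemma}
\pf The iteration used for Lemma \ref{reg}, with $j=0$ and Dirichlet conditions, shows that $y\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. Let $A_0=A-a_0$. For almost every $t<T'$, the restriction of $y(t)$ to $\omega_j$ lies in $H^2_0(\omega_j)$. Hence $\int_{\omega_j}A_0y\,dx=0$, and $(Gu,A_0y)=0$. Put
$$e(t)=(A_0y(t),y(t))+\int_0^t\|A_0y\|^2ds .$$
Multiplying the equation by $A_0y$, and using $\|y\|_{H^2}\le C\|A_0y\|$ and Poincar\'e's inequality, we find
$$e'=-\|A_0y\|^2+2(\tilde By-a_0y,A_0y)\le\|\tilde By-a_0y\|^2\le Ce .$$
Since $e(0)=0$, we get $y=0$ on $(0,T')$, and the equation gives $Gu=0$. \epf

For $0<\tau\le T$, let $\mathcal R_\tau$ be the space of states $y(T)$ reached from $y_0=0$ by controls supported in $[T-\tau,T]$. For kernels of convolution type, this is the usual reachable space in time $\tau$.

\begin{theorem}\label{control}
Under $(A5)$, the following statements hold.
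\begin{description}
\item[(i)] Two solutions of (\ref{sys}) with the same initial state, whose final states agree on $D$, agree on $[0,T]\times O$.
\item[(ii)] If $U=\mathbb R^q$ and $Gu=\sum_ju_j1_{\omega_j}$, then for each $y_0$ the map $u\mapsto y(T)|_D$ is injective on $Y$. Thus $U_0$ is a singleton for every reachable target.
\item[(iii)] If $y_0$ and $\hat y$ are analytic in $D$ and do not coincide there, then $U_0=\emptyset$. In particular, no nonzero $y_0$ which is analytic in $\Omega$ can be steered to zero.
\item[(iv)] If $1_\omega$ lies in the range of $G$, then $\mathcal R_{\tau'}\subsetneq\mathcal R_\tau$ whenever $0<\tau'<\tau\le T$.
\end{description}
\end{theorem}
\pf The difference of the two solutions in (i) is a free solution in $O$. It vanishes in $O$ at $t=0$ and in $D$ at $t=T$. By indelibility it vanishes in $[0,T]\times D$, and Lemma \ref{ucp} applies in each component of $O$. This proves (i). Statement (ii) follows by applying Lemma \ref{lump} to the same difference. For (iii), a trajectory from $y_0$ to $\hat y$ would be independent of $t$ in $D$, so that $y_0=\hat y$ there.

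For (iv), choose $u$ supported in $[T-\tau,T]$ with $Gu=1_\omega$ on that interval, and let $y$ be the corresponding solution with $y_0=0$. If $y(T)\in\mathcal R_{\tau'}$, then (i) shows that $y=0$ in $(0,T-\tau')\times O$. Lemma \ref{lump} gives $Gu=0$ on $(0,T-\tau')$, which is false. \epf

\begin{remark}
For the heat equation with a control distributed on $\omega$, statements (i), (iii) and (iv) all fail, because of null controllability; for (iv) see Seidman \cite{Se}. Without memory, (ii) fails for $d=1$ by M\"untz's theorem.
\end{remark}

\begin{remark}\label{bdry}
The proof of (i) does not use the boundary condition. Suppose that the memory is indelible in one ball $D\subset\Omega$, and that the system is driven by Dirichlet data instead of $Gu$. Then a solution in $L^2(0,T;H^1(\Omega))$, and with it the boundary input on all of $(0,T)\times\partial\Omega$, is determined by $y_0$ and $y(T)|_D$. These are uniqueness statements; no stability estimate is asserted.
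\end{remark}

\begin{remark}
As in \cite{KPJ}, let $u_\epsilon$ minimize $\frac12\|u\|_Y^2+\frac1{2\epsilon}\|y(T)-\hat y\|^2$, and let $y_\epsilon$ be its state. In case (ii), suppose that $\hat y$ was produced by an arbitrary control $u^\dagger$. Comparison with $u^\dagger$ gives $\|u_\epsilon\|\le\|u^\dagger\|$ and $\|y_\epsilon(T)-\hat y\|^2\le\epsilon\|u^\dagger\|^2$. Every weak limit point thus lies in $U_0=\{u^\dagger\}$, and $u_\epsilon\to u^\dagger$ in $Y$. The penalty method recovers the control that was actually applied.
\end{remark}

\section{An example}
The numerical experiment in \cite{KPJ} has $\Omega=(0,1)$, $T=1$ and the kernel $e^{-\pi^2(t-s)}$, with a control acting on the whole interval. We localize the control to $\omega=(1/3,2/3)$ and perturb the kernel:
\begin{gather*}
y_t-y_{xx}=b(x)\int_0^te^{-\pi^2(t-s)}y(s,x)\,ds+1_\omega u,\\
b(x)=1+\kappa\,\chi(x)\sum_{n\ge1}e^{-2^{n/2}}\cos(2^nx).
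\end{gather*}
Here $\kappa\in\mathbb R$, and $\chi$ is a smooth function equal to one on a set $D$ made of two arbitrarily short open intervals, one on each side of $\bar\omega$.

The series is smooth. It is the real part, on the unit circle, of a power series with Hadamard gaps and radius of convergence one. If it were analytic on an interval, Schwarz reflection would continue the power series across an arc, contrary to Hadamard's gap theorem. So, for $\kappa\ne0$, Theorem \ref{main} shows that (A5) holds.

Consequently, for $\kappa\ne0$, no control supported in $\omega$ leads from $\sin\pi x$ to the target $e^{-\pi^2}\sin\pi x$ of \cite{KPJ}, or to zero. A control $u=u(t)$ is determined by $y_0$ and $y(1)|_D$. The effect of the perturbation is clearest for inputs at the two endpoints. For $\kappa=0$, Theorem \ref{conv} with $r=2$ gives an infinite-dimensional space of boundary inputs which take the state from zero back to zero at time $1$. For every $\kappa\neq0$, however small, Remark \ref{bdry} shows that the only such input with a solution in $L^2(0,1;H^1(0,1))$ is zero.

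\end{document}
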